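# Guess-And-Verify Classification When the Prior Is Only Partly Known

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification system needs prior probabilities to order its questions economically, but its designer may know only a set $\mathcal P$ in which the prior lies. For every such set, this paper determines up to absolute constants the factor by which that ignorance raises expected cost, in the worst case over binary matrices and positive inspection costs. The factor is a number $\kappa(\mathcal P)$ defined from the priors alone, and identity matrices already attain it up to a constant. This general result concerns existence; in two cases we also give polynomial-time constructions. Given only the ranking of the $M$ possible patterns by probability, one tree is within $O(\log M)$ of optimal for every prior with that ranking. In the worst case no strategy improves on this order, whatever its computing time. Given a list of $K$ priors, one tree is within $O(K+\log M)$ of optimal for each.

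## INTRODUCTION

Qiu, Cox and Davis (1992) studied two ways to sequence the questions of an expert classification system. Their signature heuristic guesses a likely class and tries to verify it, while their information-theoretic heuristic divides the remaining probability evenly. In their experiments the first did better on priors of low entropy and the second on priors of high entropy. A hybrid did better than either, choosing between them by computing expected costs from the prior.

This raises a question. How much of the prior must actually be known? In particular, can one tree serve the whole range of entropies at once? The question matters in situations such as these:

o *Ranked diagnoses:* An expert can list the faults from most to least common, but cannot say whether the first accounts for nearly all cases or for hardly more than the last.

o *Several populations:* One questionnaire is to be used at several sites, each with its own class frequencies.

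o *Rough estimates:* Each probability is known only to within some factor.

Theorem 1 answers the question, up to constants and in the worst case over matrices and costs, for any such state of knowledge. Theorems 2 and 3 give efficient procedures for the first two situations. With a numerically known prior, the best polynomial-time ratio has order $\log M$ unless P = NP (Chakaravarthy et al. 2011; Gupta, Nagarajan and Ravi 2017). Theorem 2 obtains the same order from the ranking alone.

## 1. PROBLEM FORMULATION

Let $A$ be a matrix of zeros and ones with $M$ distinct rows. Each row carries a class label. At least two labels occur, and several rows may share one. A case is an unknown row, and inspecting its entry in column $j$ costs $c_j>0$.

A *tree* inspects columns adaptively until the label is determined. It must do so for every row, including rows of probability zero. Inspections whose answers are already known are skipped, so there are finitely many trees. Write $T(i)$ for the cost of tree $T$ on row $i$. For a prior $p$ on the rows, let
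$$\mathrm{OPT}(p)=\min_T\sum_i p(i)T(i)>0 .$$

A *lottery* is a random tree, drawn independently of the case. A tree or lottery has *ratio* at most $\alpha$ on $\mathcal P$ if its expected cost is at most $\alpha\,\mathrm{OPT}(p)$ under every $p\in\mathcal P$. Let $R(\mathcal P)$ be the supremum, over all $M$-row matrices, labels and costs, of the best ratio of a lottery. Let $R_{\rm det}(\mathcal P)$ be the same quantity for trees. A prior is *ranked* if $p(1)\ge\dots\ge p(M)$. We write $H_n=1+\frac12+\dots+\frac1n$, with $H_0=0$.

For example, take the rows $(1,1,1)$, $(0,1,0)$, $(0,0,1)$, $(0,0,0)$, with distinct labels and unit costs. If the first row is certain, column 1 verifies it at cost 1, and any other start costs 2. Under the uniform prior, starting with column 1 costs $9/4$, while columns 2 and 3 cost 2. Both priors are ranked, so the ranking does not determine an optimal tree.

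To measure the richness of $\mathcal P$, take finitely many nonnegative multiples $r_\theta$ of priors in $\mathcal P$, and put $q=\sum_\theta r_\theta$. For a set $U$ of rows, define the *overlap*
$$\Omega(U)=\sum_\theta\ \sum_{i,i'\in U}\min\{r_\theta(i)q(i'),\ r_\theta(i')q(i)\}.$$
Then set
$$\kappa(\mathcal P)=\sup\frac{q(U)^2}{\Omega(U)},\tag{1}$$
over all such choices with $q(U)>0$. Since $\sum_{i\in U}q(i)^2\le\Omega(U)\le q(U)^2$, we have $1\le\kappa\le M$.

The overlap has a simple meaning when $q(U)=1$. Draw a pair $(\theta,i)$, $i\in U$, with probability $r_\theta(i)$. Independently draw a decoy row from $q$ on $U$. An observer is told $\theta$ and shown the two rows in random order. The least possible probability that the observer picks the decoy is $\Omega(U)/2$. Thus $\kappa$ is large when knowing the prior can make a guess very reliable.

## 2. EXACT BOUNDS AND A HEURISTIC PROCEDURE

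### 2.1 The Best Attainable Ratio

*Theorem 1: There is an absolute constant $C$ such that every nonempty set $\mathcal P$ of priors on $M\ge2$ rows satisfies*
$$\kappa(\mathcal P)/3\le R(\mathcal P)\le 8\kappa(\mathcal P),\qquad R(\mathcal P)\le R_{\rm det}(\mathcal P)\le C\kappa(\mathcal P).$$
*The lower bound holds even if $A$ is required to be the identity matrix, with only the costs varying.*

*Proof:* See the appendix. The lottery comes from a greedy schedule of truncated optimal trees. It is turned into one tree by showing that the rows a random schedule misses become progressively cheaper to finish.

On an identity matrix each row has a one-column signature, and all one can do is guess and verify. Theorem 1 says that, up to a constant, no other pattern of questions makes knowledge of the prior more valuable.

The closest earlier work we know fixes the available questions. Sundaresan (2007) treats unit-cost guessing under an arbitrary family of sources, and determines the best ratio to within a factor $1+\ln M$. Elias (1975) shows that a ranking suffices for a constant ratio when every question is available at unit cost. Megow, Stein and Verschae (2026) study sets of priors for search in an ordered list. Theorem 1 covers arbitrary matrices and costs, and its slack does not grow with $M$.

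### 2.2 A Shortlist Heuristic for Ranked Priors

Let $V$ be the set of rows consistent with the answers so far. Let $D$ be the number of pairs in $V$ with different labels, so that classification ends when $D=0$.

Suppose $D>0$, and let $\mu$ be a working probability distribution on $V$. The *guess* $g$ assigns to each column $j$ a value $g_j$ of $\mu$-probability at least $1/2$. Let $w_j\le1/2$ be the probability of the other value. Let $d_j$ be the fraction of the $D$ pairs that the answer $g_j$ would remove. Given a budget $t$ and a parameter $0<\varepsilon\le1/2$, call column $j$

- *splitting* if $w_j\ge\varepsilon c_j/t$;
- *verifying* if $d_j\ge c_j/t$.

Either kind of column is nonconstant on $V$. If there is no column of either kind, we say that $\mu$ *stalls*.

*Lemma 1: If $\mu$ stalls, every tree $T^*$ satisfies $\mu\{i:T^*(i)\le t\}\le\varepsilon$.*

*Proof:* Follow the answers $g$ in $T^*$ for as long as the total cost stays at most $t$, and let $J$ be the set of columns inspected. If this reached a leaf, all rows agreeing with $g$ on $J$ would share a label. That would give $\sum_{j\in J}d_j\ge1$, whereas stalling gives $\sum_{j\in J}d_j<1$. So the path stops before a leaf, and every row with $T^*(i)\le t$ disagrees with $g$ somewhere in $J$. These rows have mass at most $\sum_{j\in J}w_j\le\varepsilon$. ◇

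Following majority answers through an optimal tree is a standard device (Hegedüs 1995; Zhuo and Nagarajan 2025). Splitting and covering criteria were combined for a known prior by Navidi, Kambadur and Nagarajan (2020). What is new below is the choice of $\mu$.

*Shortlist Heuristic:* Run phases with budgets $t=c_{\min},2c_{\min},4c_{\min},\dots$, stopping as soon as $D=0$.

*Step 1 (Reset):* At the start of a phase, set the shortlist $W$ equal to $V$.

*Step 2 (Inspect or Shorten):* Let $\mu$ be uniform on $W$. If some column is splitting or verifying, inspect it and remove the inconsistent rows from $V$ and $W$. Otherwise, drop the lowest-ranked row from $W$, leaving it in $V$.

*Step 3 (Repeat):* Repeat Step 2 until $W$ is empty, then begin the next phase.

With a full shortlist the procedure can split the candidates evenly. With a shortlist of one row, it verifies the most likely remaining row. Each phase moves from the first behavior toward the second without consulting any probability.

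*Theorem 2: For rational costs and rational $0<\varepsilon\le1/2$, the shortlist heuristic builds a tree $T$ in polynomial time. For every ranked prior $p$, every tree $T^*$ and every $x\ge0$,*
$$\Pr_p\big[T>4(1+1/\varepsilon)H_M\,x\big]\le\frac{\Pr_p[T^*>x]}{1-\varepsilon}.\tag{2}$$
*With $\varepsilon=1/2$, its ratio on the ranked priors is at most $24H_M$, and its worst-case cost is within $12H_M$ of the least possible. Conversely, if $M\ge L2^{L+1}$ for a positive integer $L$, there is an $M$-row matrix with unit costs on which every lottery has ratio at least $L/24$ on the ranked priors.*

*Proof:* A path has fewer than $M$ inspections, and a phase has at most $M$ drops. By Lemma 1, nothing stalls once $t\ge\sum_jc_j$. The construction therefore takes polynomial time.

*Cost of the phases.* Suppose an inspection reduces $|W|$ from $n$ to $n'$, and $D$ to $D'$. There are three cases.

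- The column is splitting. Then $n'\le(1-w_j)n$ for either answer, so $c_j\le(t/\varepsilon)(n-n')/n$.
- The column is verifying and the answer is not $g_j$. Then $n'\le n/2$ and $c_j\le t$, which gives the same bound.
- The column is verifying and the answer is $g_j$. Then $c_j\le t(D-D')/D$.

Now $(n-n')/n\le H_n-H_{n'}$, and likewise for $D$. The count $D$ is never reset, and $H_D\le H_{M^2}\le2H_M$. Hence the total spent through phase $t$ is at most
$$2tH_M/\varepsilon+2tH_M.\tag{3}$$

*Rows left unclassified.* Fix $k$ and a phase $t$. Call a state of this phase *critical* if it is the first at which a row numbered at most $k$ is about to be dropped. At a critical state, $W\subseteq\{1,\dots,k\}$.

Suppose the true row $i\le k$ is still unclassified when the phase ends. No answer removes $i$ from $W$, so it must have been dropped. Its execution therefore passes through a critical state with $i\in W$.

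No execution passes through two critical states, so their shortlists are disjoint. By Lemma 1, at least a fraction $1-\varepsilon$ of each has $T^*>t$. Thus the number of rows $i\le k$ unclassified after phase $t$ is at most
$$\#\{i\le k:T^*(i)>t\}/(1-\varepsilon).$$

Every ranked prior is a mixture of uniform distributions on sets $\{1,\dots,k\}$, so the same comparison holds for probabilities under $p$. For $x\ge c_{\min}$, choose the phase with $x\le t<2x$ and apply (3) to obtain (2). For $x<c_{\min}$, the right side of (2) exceeds one.

Integrating (2) over $x$ gives the ratio $24H_M$. Taking $p$ uniform and $x=\max_iT^*(i)$ gives the worst-case bound.

*Lower bound.* For each level $l=1,\dots,L$, create $L$ groups of $2^l$ rows, ranking lower levels first. Give each group an indicator column, and $l$ columns that encode a row's index in the group and are zero elsewhere. Pad to $M$ rows with lowest-ranked rows having private columns. All labels are distinct.

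Let $p_l$ be uniform on levels $1,\dots,l$. Under $p_l$, level $l-s$ has probability at most $2^{-s}$. Inspecting the indicators from level $l$ downward, and then the index, shows that
$$\mathrm{OPT}(p_l)\le\sum_{s\ge0}2^{-s}(s+2)L=6L.$$

Under the average of $p_1,\dots,p_L$, each of the $L^2$ groups has mass at least $1/(2L^2)$. On the all-zero path of any tree, each inspection touches at most one group, and every group must be touched. Every row in the $a$-th group touched costs at least $a$. The expected cost is therefore at least $\sum_{a=1}^{L^2}a/(2L^2)\ge L^2/4$, which forces a ratio of at least $L/24$. ◇

For one numerically known prior, Cicalese, Laber and Saettler (2017) approximate expected and worst-case cost simultaneously within $O(\log M)$. Theorem 2 does this for all ranked priors with a single tree. Its constant is larger than that of the $8(1+\ln M)$ bound of Zhuo and Nagarajan (2025), which uses the numerical prior.

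## 3. PARTICULAR FAMILIES AND A LIKELIHOOD HYBRID

Table 1 evaluates (1) for several kinds of knowledge. By Theorem 1, each entry bounds the worst-case price of that knowledge up to absolute constants.

**Table 1: The Price of Partial Knowledge**

| What is known about the prior | $\kappa$ |
|---|---|
| The ranking | $\kappa_M:=\sum_{i=1}^M\frac1{2i-1}=\frac12\ln M+O(1)$ |
| Only the rankings within groups of sizes $M_1,\dots,M_w$ | $\sum_a\kappa_{M_a}$ |
| Each probability, within a factor $\gamma$ of an estimate | at most $2\gamma$ |
| It is one of $K$ given priors | at most $K$, with equality for disjoint supports |
| Only its entropy, a value at most $\log_2(M/2)$ | between $M/2$ and $M$ |

1\. *Rankings.* Renumber $U$ in rank order. For $i\le i'$, the minimum in the overlap is at least $r_\theta(i')q(i')$. Hence
$$\Omega(U)\ge\sum_i(2i-1)q(i)^2\ge q(U)^2/\kappa_M$$
by Cauchy–Schwarz. Equality holds when $U$ contains all rows, each $r_\theta$ is constant on an initial segment and zero elsewhere, and $q(i)=1/(2i-1)$.

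For groups, discard the terms that join different groups and apply Cauchy–Schwarz again. Using the extremal measures within each group gives equality. By Dilworth's theorem, a partial ranking of width $w$ therefore has price $O(w\log(2M/w))$.

2\. *Rough estimates.* Suppose $\hat p/\gamma\le p_\theta\le\gamma\hat p$, and write $r_\theta=\lambda_\theta p_\theta$ with $\lambda_\theta>0$ and $\sum\lambda_\theta=1$. Discard rows with $q(i)=0$ and put $\pi_i(\theta)=r_\theta(i)/q(i)$. Then
$$\Omega(U)=\sum_{i,i'\in U}q(i)q(i')\sum_\theta\min\{\pi_i(\theta),\pi_{i'}(\theta)\}.$$

On $U_-=\{i\in U:q(i)\le\hat p(i)\}$ we have $\pi_i(\theta)\ge\lambda_\theta/\gamma$, so $\Omega(U_-)\ge q(U_-)^2/\gamma$. On the remainder $U_+$ we have $\pi_i(\theta)\le\gamma\lambda_\theta$. There each minimum is at least $\pi_i(\theta)\pi_{i'}(\theta)/(\gamma\lambda_\theta)$, so
$$\Omega(U_+)\ge\sum_\theta \frac{r_\theta(U_+)^2}{\gamma\lambda_\theta}\ge \frac{q(U_+)^2}{\gamma}.$$
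Adding the two bounds gives $\kappa\le2\gamma$.

3\. *Lists.* Merge multiples of the same prior, which leaves $\Omega$ unchanged. Since $q\ge r_\theta$, we have $\Omega(U)\ge\sum_\theta r_\theta(U)^2\ge q(U)^2/K$. Equality holds for disjoint supports and equal masses.

4\. *Entropy alone.* Some prior of the given entropy is supported on at most $\lceil M/2\rceil$ rows. Fix a set $U$ of $\lfloor M/2\rfloor+1$ rows. For each row of $U$, permute the prior so that its support meets $U$ in that row only. These priors have disjoint supports within $U$, so $\kappa\ge|U|$.

For a list of $K$ priors, interleaving $K$ approximately optimal trees gives ratio $O(K\log M)$. Cuong, Ye and Lee (2016) instead run generalized binary search on the uniform mixture, with a guarantee that depends on the smallest prior probability. The following procedure makes the prices of ignorance and of computation add. It guesses the prior as well as the row.

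*Likelihood Hybrid:* Put $\Phi=K+3H_M$ and $\varepsilon=1/2$, and use doubling phases as before. Let $V_0$ be the value of $V$ at the start of a phase. A prior is *active* if it gives $V$ positive probability and has not been retired during this phase.

Choose an active prior $p_\theta$ of greatest likelihood $\ell_\theta=p_\theta(V)/p_\theta(V_0)$, and let $\mu=p_\theta(\cdot\mid V)$. Inspect a splitting or verifying column if there is one, and otherwise retire $p_\theta$. Repeat until no prior is active or the phase has spent at least $32\Phi t$. Stop whenever $D=0$. If all the priors give $V$ probability zero, finish in any order.

*Theorem 3: For rational costs and $K$ explicitly listed rational priors, the likelihood hybrid builds in polynomial time one tree whose ratio on the list is at most $600(K+3H_M)$.*

*Proof:* The running time is bounded as in Theorem 2. Fix the true prior $p=p_*$ in the list and an optimal tree $T^*$ for it. Condition on the history at the start of phase $t$. Until $p$ is retired, consider
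$$\Psi=\sum_{\theta:\,p_\theta(V_0)>0}\sqrt{\ell_\theta/\ell_*}\ +\ \mathrm{Ent}\big(p(\cdot\mid V)\big)+H_D,$$
with entropy measured in nats. The first sum is the usual Hellinger potential from the analysis of likelihood methods. Initially $\Psi\le\Phi$, and no term increases in expectation under $p$.

Suppose column $j$ is inspected on behalf of $p_\theta$. Then $c_j\le t$. Write $w=w_j$, and let $u$ be the true conditional probability of an answer other than $g_j$. Since $\ell_\theta\ge\ell_*$, the term for $\theta$ falls in expectation by at least
$$\Delta=\tfrac12\Big[(\sqrt w-\sqrt u)^2+(\sqrt{1-w}-\sqrt{1-u})^2\Big].$$
The entropy falls in expectation by the binary entropy $h(u)\ge\min\{u,1-u\}$. The term $H_D$ falls in expectation by at least $(1-u)d_j$.

Using $a\le2(\sqrt a-\sqrt b)^2+2b$, we obtain three cases.

- If $u>1/2$, then $1/2\le1-w\le4\Delta+2h(u)$.
- If $u\le1/2$ and the column is splitting, then $c_j/(2t)\le w\le4\Delta+2h(u)$.
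- If $u\le1/2$ and the column is verifying, then $(1-u)d_j\ge c_j/(2t)$.

In each case $\Psi$ falls in expectation by at least $c_j/(8t)$. So the expected spending in this phase while $p$ is active is at most $8\Phi t$. It reaches $32\Phi t$ with probability at most $1/4$.

Otherwise, the case can survive the phase only if $p$ is retired. The states at which this happens have disjoint sets $V$, and in each of them $\Pr_p[T^*>t\mid V]\ge1/2$ by Lemma 1. If $a_t$ is the probability of entering phase $t$, it follows that
$$a_{2t}\le a_t/4+2\Pr_p[T^*>t].$$
The finite sum $S=\sum_t ta_t$ therefore satisfies
$$S\le c_{\min}+S/2+4\sum_t t\Pr_p[T^*>t]\le S/2+9\,\mathrm{OPT}(p).$$
Thus $S\le18\,\mathrm{OPT}(p)$. Each phase costs at most $33\Phi t$, which proves the bound. ◇

Both terms are needed. For $K\le M$, priors with disjoint supports have price at least $K/3$ by Theorem 1. The logarithmic term is unavoidable in polynomial time even for $K=1$, unless P = NP (Chakaravarthy et al. 2011).

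## 4. CONCLUSIONS

Up to absolute constants, the worst-case price of a partly known prior is the number $\kappa$, and pure guess-and-verify problems attain it. A ranking costs a logarithmic factor, which an efficient procedure must already pay in the worst case when given the exact probabilities. Knowing only the entropy can cost a linear factor.

Theorem 1 does not supply an efficient algorithm for general $\mathcal P$, and its constant for trees is very large. Its lower bound uses unequal costs; we have matched it with unit costs only for rankings. Matrices with blank entries are not treated.

## Appendix: Proof of Theorem 1

Write $\kappa=\kappa(\mathcal P)$.

### A.1 The lower bound

Fix $r_\theta=\lambda_\theta p_\theta$ and $U$ as in (1). We may assume $q(U)=1$ and $q>0$ on $U$. Use the identity matrix with distinct labels. Set $c_i=q(i)$ for $i\in U$ and $c_i=\eta>0$ otherwise.

Someone who knows $\theta$ can inspect all columns outside $U$, and then those in $U$ in decreasing order of $r_\theta(i)/q(i)$. This is the ratio rule of Smith (1956), which also selects rows in the signature heuristic. If $i'$ comes no later than $i$, then $r_\theta(i)q(i')$ is the minimum appearing in the overlap. Hence
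$$\sum_\theta\lambda_\theta\mathrm{OPT}(p_\theta)\le\Omega(U)+\eta M\sum_\theta\lambda_\theta .$$

In any tree, the paths of distinct rows $i,i'$ separate at column $i$ or column $i'$. So one of the two rows pays for the other's column, and
$$\sum_iq(i)T(i)\ge\sum_{\{i,i'\}\subseteq U,\ i\ne i'}q(i)q(i')\ge\frac{1-\Omega(U)}2 .$$
Letting $\eta\to0$ and taking the supremum gives $R\ge(\kappa-1)/2$. The best ratio on any instance is also at least 1, so $R\ge\kappa/3$.

### A.2 A scheduling lemma and the lottery

*Lemma 2: Let $r_\theta$ and $q$ be as in (1), let $U$ be a set of rows, and let $f_\theta:U\to(0,\infty)$ be arbitrary. A run $(\theta,u)$ costs $u$ and covers $\{i\in U:f_\theta(i)\le u\}$. For a sequence of runs, let $F(i)$ be the total cost through the first run covering $i$. Some sequence covering $U$ satisfies*
$$\sum_{i\in U}q(i)F(i)\le8\kappa\sum_\theta\sum_{i\in U}r_\theta(i)f_\theta(i).$$

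*Proof:* Leave the rows with $q(i)=0$ until the end. For the others, put $a(i)=\sum_\theta r_\theta(i)f_\theta(i)/q(i)$. Repeatedly choose a run that maximizes newly covered $q$-mass per unit cost.

Consider a step with uncovered set $Z$, uncovered mass $z=q(Z)$, and maximum rate $\rho$. For $S\subseteq Z$, bound each minimum in $\Omega(S)$ by the term in which $r_\theta$ is evaluated at the row with larger $f_\theta$. This gives
$$\frac{q(S)^2}{\kappa}\le\Omega(S)\le2\sum_\theta\sum_{i\in S}r_\theta(i)\,q\{i'\in S:f_\theta(i')\le f_\theta(i)\}\le2\rho\sum_{i\in S}q(i)a(i).$$
Taking $S=\{i\in Z:a(i)\le x\}$ shows that this set has mass at most $2\kappa\rho x$.

The rest follows the min-sum set cover analysis of Feige, Lovász and Tetali (2004). Let
$$\beta(s)=\min\{x\ge0:q\{i\in U:a(i)>x\}\le s\}.$$
This function is nonincreasing and has integral $\sum_iq(i)a(i)$. For $x=\beta(z/2)$, the set $S$ has mass at least $z/2$, so $z/\rho\le4\kappa\beta(z/2)$.

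A step that reduces the uncovered mass from $z$ to $z'$ contributes $(z-z')z/\rho$ to $\sum qF$. Therefore
$$\sum_iq(i)F(i)\le4\kappa\int_0^{q(U)}\beta(s/2)\,ds\le8\kappa\sum_iq(i)a(i).\qquad◇$$

Now fix a matrix, labels and costs. The trees form a finite set and the lotteries a compact one. By the finite intersection property, it suffices to prove both upper bounds when $\mathcal P=\{p_\theta\}$ is finite.

Let $o_\theta(i)$ be the cost of row $i$ in a fixed optimal tree for $p_\theta$. Following that tree, and stopping before its cost would exceed $u$, classifies every row with $o_\theta(i)\le u$. A sequence of runs with $f_\theta=o_\theta$ thus defines a tree.

By Lemma 2, for any weights $\lambda_\theta\ge0$ there is a tree with
$$\sum_\theta\lambda_\theta\sum_ip_\theta(i)T(i)\le8\kappa\sum_\theta\lambda_\theta\mathrm{OPT}(p_\theta).$$
The minimax theorem gives a lottery of ratio at most $8\kappa$. Let $y(i)$ be its expected cost on row $i$, so that
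$$\sum_ip_\theta(i)y(i)\le8\kappa\,\mathrm{OPT}(p_\theta)\quad\text{for all }\theta.\tag{4}$$

### A.3 Rarely missed rows are cheap to finish

Interleaving independent samples from the lottery until every row is served would lose a factor $\log M$. We avoid this by solving a fresh problem on the rows that are missed. The idea is in the spirit of the resampling method of Chazelle and Friedman (1990).

Fix $t>0$ and a set $Y$ of rows, and put
$$b_\theta=\frac{\kappa}{t}\sum_{i\in Y}p_\theta(i)o_\theta(i).$$
Let $B$ range over the runs $(\theta,u)$ in which $u$ is a value of $o_\theta$, and let $u_B$ be the cost of $B$. For $Z\subseteq Y$, let $\tau(Z)$ be the value of the following linear program in nonnegative variables:
$$\min\ \sum_B\frac{u_B}{t}x_B+s\quad\text{subject to}\quad z_i+\!\!\sum_{B\text{ covers }i}\!\!x_B\ge1\ \ (i\in Z),\qquad\sum_{i\in Z}p_\theta(i)z_i\le sb_\theta\ \ (\text{all }\theta).\tag{5}$$
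By duality, there are weights $\lambda_\theta\ge0$ and a measure $\nu$ on $Z$ with $\nu(Z)=\tau(Z)$ and
$$\nu\le\sum_\theta\lambda_\theta p_\theta,\qquad\sum_\theta\lambda_\theta b_\theta\le1,\qquad\nu\{i:o_\theta(i)\le u\}\le u/t\quad\text{for all }\theta,u.\tag{6}$$
Fix one such dual solution for each $Z$.

*Lemma 3: Let $n$ be a positive integer. If a random set $Z\subseteq Y$ contains each row with probability at most $1/n^2$, then $\mathbb E\,\tau(Z)\le16/\sqrt n$.*

*Proof:* Rescale the costs so that $t=1$. Take independent copies $Z_1,\dots,Z_n$ of $Z$, with dual solutions $(\nu^a,\lambda^a)$. Put
$$U_a=Z_a\setminus\bigcup_{a'\ne a}Z_{a'},\qquad U=\bigcup_aU_a,$$
and let $\nu$ equal $\nu^a$ on $U_a$. With $m=\mathbb E\,\tau(Z)$, independence gives
$$\mathbb E\,\nu(U)\ge nm\Big(1-\frac{n-1}{n^2}\Big)\ge\frac{nm}2.$$

Apply Lemma 2 on $U$ with indices $(a,\theta)$, measures $r_{a,\theta}=\lambda^a_\theta p_\theta$, and
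$$f_{a,\theta}=\begin{cases}o_\theta&\text{on }U_a,\\ n\,o_\theta&\text{on }U\setminus U_a.\end{cases}$$
By (6), $q\ge\nu$ on $U$, and a run of cost $u$ covers $\nu$-mass at most $u+(n-1)u/n\le2u$. Every sequence of runs therefore has
$$\sum_{i\in U}q(i)F(i)\ge\int_0^{\nu(U)/2}\big(\nu(U)-2x\big)\,dx=\frac{\nu(U)^2}4.$$
Lemma 2 now gives
$$\frac{\nu(U)^2}{4}\le8\kappa\sum_{a,\theta}\lambda^a_\theta\sum_{i\in Y}p_\theta(i)o_\theta(i)\Big(1+n\,\mathbf 1\Big[i\in\bigcup_{a'\ne a}Z_{a'}\Big]\Big).$$

Conditional on $Z_a$, the last factor has expectation at most 2. By (6), the right side has expectation at most $16n$. By Jensen's inequality, the left side has expectation at least $n^2m^2/16$. Hence $m\le16/\sqrt n$. ◇

### A.4 From the lottery to one tree

Partition the rows into the sets $Y_t=\{i:t/2<y(i)\le t\}$, where $t$ ranges over the integer powers of two. Fix a nonempty $Y=Y_t$, and set $Z_0=Y$. Perform the following for $l=0,1,\dots$ until $Z_l$ is empty.

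(i) Solve (5) for $Z_l$, and write $\tau_l=\tau(Z_l)$. Call $S_l=\{i\in Z_l:z_i\ge1/2\}$ the *slow rows*. They satisfy $p_\theta(S_l)\le2\tau_lb_\theta$ for every $\theta$.

(ii) Select each run $B$ independently with probability $\min\{1,3x_B\}$. These *fast runs* have expected total cost at most $3\tau_lt$. They miss a given row of $Z_l\setminus S_l$ with probability at most $e^{-3/2}<1/4$.

(iii) Draw a tree from the lottery and truncate it at cost $4t$. By Markov's inequality, this *slow run* misses a given row of $Y$ with probability at most $1/4$.

(iv) Let $Z_{l+1}$ consist of the slow rows missed by the slow run and the other rows of $Z_l$ missed by the fast runs.

Each row lies in $Z_l$ with probability at most $4^{-l}$. The process therefore ends almost surely, and Lemma 3 gives $\mathbb E\,\tau_l\le16\cdot2^{-l/2}$. Put
$$C_0=16\sum_{l\ge0}\big(3+(l+1)^2\big)2^{-l/2}<\infty.$$
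We can fix an outcome in which the process ends and
$$\frac{\text{total cost of the fast runs}}{t}+\sum_l(l+1)^2\tau_l\le C_0.\tag{7}$$
Condition (7) does not mention $\theta$, so this one outcome serves every prior.

Do this for each nonempty $Y_t$. Give its fast runs the release time $t$, and its slow run from stage $l$ the release time $(l+1)^2t$. Let $T$ perform all the runs in order of release time, stopping when the label is known. The runs released by time $x$ cost at most
$$\sum_{t\le x}\Big(C_0t+4t\sqrt{x/t}\Big)\le(2C_0+14)x.$$

Let $e(i)$ be the release time of a run that removed row $i$ in step (iv). Then $T(i)\le(2C_0+14)e(i)$. For each $\theta$, step (i) and (7) give
$$\sum_{i\in Y_t}p_\theta(i)e(i)\le t\,p_\theta(Y_t)+\sum_l(l+1)^2t\,p_\theta(S_l)\le2\sum_{i\in Y_t}p_\theta(i)y(i)+2C_0\kappa\sum_{i\in Y_t}p_\theta(i)o_\theta(i).$$
The sets $Y_t$ are disjoint. Summing over $t$ and using (4), we obtain
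$$\sum_ip_\theta(i)T(i)\le(2C_0+14)(2C_0+16)\,\kappa\,\mathrm{OPT}(p_\theta)$$
for every $\theta$. Thus $R_{\rm det}\le C\kappa$. The inequality $R\le R_{\rm det}$ holds because a tree is a lottery. ◇
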